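# Exponential worst-case behavior of the primal-dual active set method for control constrained elliptic optimal control problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The primal-dual active set (PDAS) method is considered for distributed control of the Poisson equation with a sign constraint on the control. The method is often run without a safeguard, for instance after a warm start by a first-order method. We show that, on every convex polygon and for every fixed, sufficiently small regularization parameter, it can reproduce the iteration of an arbitrary Boolean circuit. The circuit is encoded in a small smooth perturbation of the desired state. Three consequences follow. First, the method can fail to converge from an arbitrarily accurate warm start, both in function space and on all sufficiently fine meshes. Second, for piecewise linear finite elements of mesh size $h$, it can need $\exp(h^{-\gamma})$ iterations to terminate, with $\gamma>0$ fixed. Third, deciding whether it terminates is PSPACE-complete.

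## 1 Introduction

This paper is concerned with the model problem

$$
\left\{\begin{aligned}
&\min_{(y,u)\in H_0^1(\Omega)\times L^2(\Omega)}\ \frac12\|y-y_d\|_{L^2(\Omega)}^2+\frac\alpha2\|u\|_{L^2(\Omega)}^2\\
&\qquad\text{s.t.}\qquad -\Delta y=u\ \text{ in }\Omega,\qquad 0\le u\le b\ \text{ a.e. in }\Omega,
\end{aligned}\right.\tag{P}
$$

where $\Omega\subset\mathbb R^2$ is a bounded convex polygon, $y_d\in L^2(\Omega)$, $\alpha>0$ and $0<b\le\infty$. The upper bound is never active in our examples. They therefore belong to the one-sided setting for which Bergounioux, Ito and Kunisch [3] introduced the PDAS method.

We begin with the known convergence results. The PDAS method is a semismooth Newton method and converges locally superlinearly [10]. Hintermüller and Ulbrich [11] proved local mesh independence under strict complementarity. Convergence from every starting point is known for large $\alpha$ [3, 10, 13], and for quadratic programs whose Hessian is close to an M-matrix [10]. Papadopoulos and Hintermüller [15] recently studied the growth of iteration counts under mesh refinement. They found growth for obstacle and state constrained problems, and observed none for control constraints.

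In the opposite direction, cycles are known for complementarity problems with a P-matrix [2] and for strictly convex quadratic programs [6]. In these examples the matrix is chosen freely. In (P), the Hessian is fixed by $\Omega$ and $\alpha$, and only the linear term can be chosen. Divergence has been seen numerically in control problems with small $\alpha$, and damped variants have been developed [12, 17]. We know of no earlier proof that the method can fail for (P) with a single bound, nor of a superpolynomial lower bound on the length of its terminating runs.

Song and Yu [16] proposed a two-phase strategy in place of damping. They run a heterogeneous alternating direction method of multipliers (ADMM) until the KKT residual is below a fixed tolerance, and then switch to the undamped PDAS method. Their experiments show nearly constant iteration counts. This raises the question of what an accurate warm start guarantees for the second phase.

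We show that it guarantees neither convergence nor a polynomial iteration count. For every fixed $\alpha<\alpha_0(\Omega)$, Theorem 4.4 and its corollaries give the following.

1. For every $\delta>0$ there are a smooth desired state and a starting point, with residual and error at most $\delta$, from which the PDAS method does not converge. The same happens on all sufficiently fine meshes.
2. On every sufficiently fine quasi-uniform mesh there is an instance on which the method starts within $h^{1/4}$ of the solution and terminates only after at least $\exp(h^{-\gamma})$ iterations. The desired states of these instances converge uniformly as $h\to0$.
3. For rational $\alpha$ and uniform meshes of the unit square, deciding termination is PSPACE-complete.

The discrete results concern the discretization and the Phase-II algorithm of [16], with the consistent mass matrix. PSPACE-completeness results are known for the simplex method [8], and exponential lower bounds for the primal active set method [7]. Those constructions design the constraints or the objective, whereas here both the constraint and the operator are prescribed.

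Our proof starts from four small disks on which the active set cycles with period three. This cycle serves as a clock. It turns any further tiny disk into a switch, which detects the sign of a very weak signal and emits a response one step later. Hexagonal groups of switches then store, transport and combine bits. Three-phase clocking of majority gates is an idea from parametron circuits [9].

Section 2 carries out this construction in function space. Section 3 describes the finite element approximation. Section 4 transfers the construction to smooth data and to discretized problems, and proves the main results. Section 5 contains concluding remarks, and one geometric proposition is proved in the Appendix.

Throughout, $C$ and the constants in $O(\cdot)$ may depend on $\Omega$, $\alpha$, $b$, the PDAS parameter $c$ and the regularity of the mesh family. They do not depend on the mesh size, the iteration index or the circuit. Let $S=(-\Delta)^{-1}$ with Dirichlet conditions, and let $k_x$ be the Green function, so that $(Sv)(x)=(k_x,v)_{L^2}$. Put $\Gamma(x)=|x|^2\log|x|$.

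**Proposition 1.1.** *The map $x\mapsto k_x\in L^2(\Omega)$ is bounded and Hölder continuous with exponent $1/2$. The kernel of $S^2$ is*

$$
G(x,y)=(k_x,k_y)=\frac1{8\pi}\Gamma(x-y)+\mathcal R(x,y),\tag{1.1}
$$

*where $\mathcal R$ is real analytic in $\Omega\times\Omega$.*

*Proof.* By convexity of $\Omega$, the operator $S$ maps $L^2$ boundedly into $H^2\subset C^{0,1/2}(\overline\Omega)$. This gives the first claim. Since $\Gamma/8\pi$ is a fundamental solution of $\Delta^2$, the continuous function $\mathcal R$ solves the elliptic equation $(\Delta_x^2+\Delta_y^2)\mathcal R=0$. ∎

## 2 The PDAS method in function space

**Algorithm 1 (PDAS).** Fix $c>0$. Given $(u,\mu)$, the next iterate is computed as follows.

*Step 1.* Set $\mathcal A_0=\{\mu+cu<0\}$, $\mathcal A_b=\{\mu+c(u-b)>0\}$ and $I=\Omega\setminus(\mathcal A_0\cup\mathcal A_b)$.

*Step 2.* Solve $y=Su$, $p=S(y_d-y)$, $\alpha u-p+\mu=0$, with $u=0$ on $\mathcal A_0$, $u=b$ on $\mathcal A_b$ and $\mu=0$ on $I$.

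Our starting points $(u^0,\mu^0)$ are obtained from Step 2 with a prescribed inactive set $I^0$ and $\mathcal A_b=\emptyset$. Until Section 4.2 we run the algorithm with $b=\infty$.

Put $T=\alpha^{-1}S^2$, $g=\alpha^{-1}Sy_d$ and $w=p/\alpha$. For every $c$, Algorithm 1 becomes

$$
w[I]=(1+T\mathbf 1_I)^{-1}g,\qquad u^k=\mathbf 1_{I^k}w[I^k],\qquad I^{k+1}=\{w[I^k]\ge0\}.\tag{2.1}
$$

In this section $g$ is any bounded function. It will be smoothed in Section 4.

Define $A_I=1+\alpha^{-1}\int_Ik_y\otimes k_y\,dy$ and $G_I(x,y)=(k_x,A_I^{-1}k_y)$. Since $A_I\ge1$, the kernels $G_I$ are bounded and $1/2$-Hölder continuous, uniformly in $I$. They are positive on the diagonal. The resolvent identity gives, for $J\subset I$,

$$
w[I]=g-\frac1\alpha\int_IG_I(\cdot,y)g(y)\,dy=w[J]-\frac1\alpha\int_{I\setminus J}G_J(\cdot,y)\,w[I](y)\,dy,\tag{2.2}
$$

$$
G_I(x,y)=G(x,y)-\frac1\alpha\int_IG_I(x,y')G(y',y)\,dy'.\tag{2.3}
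$$

**Definition 2.1.** Choose at most $L$ open disks with disjoint closures in $\Omega$. These disks and the complement of their closures are called *cells*. A sequence $(I^k)$ satisfying (2.1) up to null sets is a *cell orbit of size $L$* if each $I^k$ is a union of some of the disks and, on every cell, $\|g\|_{C^{0,1/2}}\le C$ and $|w[I^k]|\ge1/L$ for all $k$.

A size is only an upper bound, so we always assume that $L$ is sufficiently large.

### 2.1 A cycle of length three

**Proposition 2.2.** *There is $\alpha_0=\alpha_0(\Omega)>0$ such that, for $0<\alpha<\alpha_0$, there are disks $E_0,\dots,E_3$ with disjoint closures in $\Omega$ and numbers $g_0=g_2=0$, $g_1$, $g_3$ with the following properties.*

*(a) If $g=g_i$ on $E_i$, then $w[J]$ has the signs below. The nonzero entries are bounded away from zero.*

| $J$ | on $E_1$ | on $E_2$ | on $E_3$ |
|---|---|---|---|
| $J_0=E_0$ | $+$ | $0$ | $-$ |
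| $J_1=E_0\cup E_1\cup E_2$ | $+$ | $-$ | $+$ |
| $J_2=E_0\cup E_1\cup E_3$ | $-$ | $-$ | $-$ |
| $J_*=E_0\cup E_1$ | $+$ | $-$ | $-$ |

*(b) Put $f_t=w[J_t]-g$ and $G_t=G_{J_t}$ for $t\in\{0,1,2,*\}$, so that $f_0=0$. There are closed disks $D,D'\subset\Omega\setminus\bigcup\overline{E_i}$, with centers $z,z'$, such that:*

- *the four functions $f_t$ take pairwise different values at every point of $D\cup D'$;*
- *$f_2$ has opposite signs on $D$ and $D'$;*
- *$G_t>0$ on $(D\cup D')^2$ for every $t$, and $G_0$ has no zero on $\overline{E_2}\times D$.*

Thus, if $E_0$ is kept inactive, a small positive signal on $E_2$ sustains the cycle $J_0\to J_1\to J_2\to J_0$. A small negative signal sends $J_0$ to the stationary set $J_*$.

*Proof. Step 1: a Gram matrix.* Fix $x_0\in\Omega$ and put $x_i=x_0+\epsilon(\tau_i,0)$, where $\tau=(\tau_0,\dots,\tau_3)=(0,5,6,-1)$. Let $\Pi$ be the orthogonal projection onto $k_{x_0}^\perp$. For $a\in\mathbb R^4$ with $\sum a_i=0$, let $X(a)=\epsilon^{-1}\Pi\sum a_ik_{x_i}$. Taylor expansion of $\mathcal R$ in (1.1) gives, as $\epsilon\to0$,

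$$
(X(a),X(a'))=\frac1{8\pi}\sum_{i,j}a_ia_j'\Gamma(\tau_i-\tau_j)+\Big(\frac{|\log\epsilon|}{4\pi}+O(1)\Big)(a\cdot\tau)(a'\cdot\tau)+o(1).
$$

Let $X_i=\Pi k_{x_i}/(\epsilon|\tau_i|)$ for $i=1,2,3$. Then $V:=\|X_1\|^2\to\infty$. Moreover, $X_2-X_1=X(a)$ and $X_3+X_1=X(a')$ with

$$
a=\tfrac1{30}(1,-6,5,0),\qquad a'=\tfrac15(-6,1,0,5),\qquad a\cdot\tau=a'\cdot\tau=0.
$$

Write $X_2=\beta_2X_1+Y_2$ and $X_3=-\beta_3X_1+Y_3$ with $Y_i\perp X_1$, and let $\Sigma_{ij}=(Y_i,Y_j)$. It follows that $\beta_2,\beta_3\to1$, that the $\Sigma_{ij}$ converge, and that

$$
1200\pi\lim\Sigma_{23}=1225\log7-2160\log6+925\log5\approx2.27>0.
$$

We can therefore fix $\epsilon$ and a number $\varrho$ such that $\beta_2,\beta_3,\Sigma_{23}>0$ and

$$
\Sigma_{33}/\beta_3<\varrho<\beta_2V\Sigma_{23}/\Sigma_{22}.\tag{2.4}
$$

*Step 2: the signs.* Put $g_i=\epsilon|\tau_i|\bar g_i$ with $(\bar g_1,\bar g_2,\bar g_3)=(V,0,-\beta_3V-\varrho)$. For $J\subset\{1,2,3\}$, let $X_J=\sum_{j\in J}\ell_jX_j$ solve $(X_j,X_J)=\bar g_j$ for $j\in J$. For $i\notin J$, put $\ell_i=\bar g_i-(X_i,X_J)$. We obtain $\ell=\bar g$ for $J=\emptyset$, and $\ell=(1,-\beta_2V,-\varrho)$ for $J=\{1\}$. In the other two cases,

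$$
\begin{aligned}
J=\{1,2\}:&\quad \ell_2=-\beta_2V/\Sigma_{22},&&\ell_1=1-\beta_2\ell_2,&&\ell_3=-\varrho-\ell_2\Sigma_{23},\\
J=\{1,3\}:&\quad \ell_3=-\varrho/\Sigma_{33},&&\ell_1=1+\beta_3\ell_3,&&\ell_2=-\beta_2V-\ell_3\Sigma_{23}.
\end{aligned}
$$

By (2.4) and $\Sigma_{23}^2\le\Sigma_{22}\Sigma_{33}$, these vectors have the signs in the table.

*Step 3: point masses.* Replace the measure $\alpha^{-1}\mathbf 1_I\,dy$ in $A_I$ and (2.2) by $\Lambda\sum_{j\in J\cup\{0\}}\delta_{x_j}$. The numbers $\Lambda w(x_j)$, $j\in J\cup\{0\}$, then solve the system with matrix $(G(x_i,x_j))+\Lambda^{-1}\mathrm{Id}$ and right-hand side $(g_j)$. The $k_{x_j}$ are linearly independent, and $g_0=0$. Hence, as $\Lambda\to\infty$, the numbers $\Lambda w(x_j)$ for $j\in J$, and $w(x_j)$ for $j\in\{1,2,3\}\setminus J$, tend to positive multiples of $\ell_j$.

Fix $\Lambda$ so large that the table holds at the points $x_i$ and $f_2(x_1)<0<f_2(x_3)$. The last condition is possible because $f_2(x_j)\to-g_j$ for $j=1,3$.

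In this point model, the $f_t$ and $G_0(x_2,\cdot)$ are linear combinations of the $G(\cdot,x_i)$. They are analytic in the connected set $\Omega'=\Omega\setminus\{x_0,\dots,x_3\}$. The rows of the table differ and $G_0(x_2,x_2)>0$. So the zero sets of $f_t-f_{t'}$ for $t\ne t'$, and of $G_0(x_2,\cdot)$, are nowhere dense. By connectedness, some point of $\Omega'$ lies in the closures of both $\{f_2>0\}$ and $\{f_2<0\}$. All $G_t$ are positive when both arguments are near this point. We can thus choose $D$ and $D'$ near it with the properties in (b).

*Step 4: disks.* Let $E_i$ have center $x_i$ and area $\alpha\Lambda$. As $\alpha\to0$, the operators $A_{J_t}$ converge in norm to those of the point model. Hence $f_t$ and $G_t$ converge uniformly, and all strict inequalities persist for small $\alpha$. Finally, $f_0=0$ because $g_0=0$. ∎

From now on $\alpha<\alpha_0$ is fixed, and integer subscripts of $J$, $f$ and $G$ are read modulo 3. Put $\sigma_t=\operatorname{sign}(f_t-f_{t+1})$. Each $\sigma_t$ is constant on $D$ and on $D'$, and $\sigma_2(z')=-\sigma_2(z)$.

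### 2.2 Networks of switches

A *network* is a finite family of *switches*. Switch $i$ has a phase $t_i\in\mathbb Z_3$, a weight $m_i>0$, a threshold $\theta_i$ and a position $z_i$. The position lies in $D$ or $D'$, within half the radius from the center. Positions may coincide.

Given initial values $\xi_j^{-1}=\pm1$ for the switches of phase 2, the *run* of the network is defined for $k\ge0$ by

$$
F_k(x)=\sum_{t_j\equiv k-1}\sigma_{k-1}(z_j)\,m_j\,\xi_j^{k-1}G_k(x,z_j),\qquad
\xi_i^k=\operatorname{sign}\big(F_k(z_i)-\theta_i\big)\quad(t_i\equiv k).\tag{2.5}
$$

Congruences are modulo 3 unless stated otherwise. The run *stops* at the first $k\equiv0$ for which $F_k<0$ on $E_2$.

The run has *size $L$* if the number of switches and all $m_i$, $|\theta_i|$ are at most $L$, and if the following margins hold up to and including the stopping time:

$$
|F_k(z_i)-\theta_i|\ge1/L\quad(t_i\equiv k),\qquad |F_k|\ge1/L\ \text{ on }E_2\quad(k\equiv0).
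$$

**Proposition 2.3.** *For every run of size $L$ there is a cell orbit of size $L^{23}$ whose disks include $E_0,\dots,E_3$. It satisfies $E_0\subset I^k$ for all $k$, and $I^k\cap\bigcup E_i=J_k$ up to the stopping time. If the run stops, the orbit is eventually constant.*

*Proof.* Let $\lambda=L^{-21}$. Represent switch $j$ by a disk $B_j$, and define coefficients $\gamma_{tj}$, with

$$
|B_j|=\frac{2\alpha\lambda m_j}{|(f_{t_j}-f_{t_j+1})(z_j)|},\qquad
\gamma_{tj}=\frac{|B_j|}{\alpha\lambda}(f_{t_j}-f_t)(z_j).
$$

Center these disks at distinct points of a grid of spacing $C(\lambda L)^{1/2}$. Their closures are then disjoint, and $B_j$ can be placed within $CL(\lambda L)^{1/2}$ of $z_j$. Note that $\gamma_{tj}=0$ if $t_j\equiv t$, and $\gamma_{tj}=2m_j\sigma_{t-1}(z_j)$ if $t_j\equiv t-1$. Define

$$
\psi_t=\psi_t'+\frac12\sum_{t_j\equiv t-1}\gamma_{tj}G_t(\cdot,z_j)+\sum_{t_j\equiv t-2,\ \sigma_{t-2}(z_j)<0}\gamma_{tj}G_t(\cdot,z_j),
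$$

where $\psi'_0=\psi_2'=0$ and $\psi_1'=\alpha^{-1}\int_{E_2}G_1(\cdot,y)\psi_0(y)\,dy$. These functions have Hölder norm $O(L^2)$. With $R=1+\max_t\|f_t\|_\infty$, take

$$
g=\begin{cases}
g_i&\text{on }E_i,\ i=0,1,3,\\
-\lambda\psi_0&\text{on }E_2,\\
-f_{t_j}-\lambda(\psi_{t_j}+\theta_j)&\text{on }B_j,\\
-R&\text{elsewhere.}
\end{cases}
$$

For the moment, keep $E_0$ inactive regardless of the sign of $w$.

Let $I$ consist of $J_t$ and some of the $B_j$. Since $\sum|B_j|=O(\lambda L^2)$, formula (2.2) gives

$$
w[I]=g+f_t+O(\lambda L^2),\qquad t\in\{0,1,2,*\}.\tag{2.6}
$$

In particular, $w[I]=(f_t-f_{t_j})(z_j)+O(\lambda^{1/4}L^2)$ on $B_j$. For $t\neq *$ we have $w[J_t]=g+f_t+\lambda\psi_t'$. A second use of (2.2) yields

$$
w[I]=g+f_t+\lambda\psi_t'+\lambda\sum_{B_j\subset I}\gamma_{tj}G_t(\cdot,z_j)+O(\lambda^{5/4}L^4).\tag{2.7}
$$

Call $I^k$ *correct* if it consists of $J_k$ and the following disks $B_j$:

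- those of phase $k-1$ with $\xi_j^{k-1}=1$;
- those of phase $k-2$ with $\sigma_{k-2}(z_j)<0$;
- any selection of those of phase $k$.

For a correct set, (2.7) reads

$$
w[I^k]=g+f_k+\lambda(\psi_k+F_k)+O(\lambda^{5/4}L^4).
$$

Up to an error smaller than $\lambda/(2L)$, this equals $\lambda(F_k(z_i)-\theta_i)$ on each $B_i$ of phase $k$. If $k\equiv0$, it equals $\lambda F_k$ on $E_2$, up to the same error. On all other cells except $E_0$, the sign is determined with a fixed margin by (2.6) and Proposition 2.2.

Hence $I^{k+1}$ is correct unless the run stops at time $k$. We start from a correct $I^0$. If the run stops at time $k$, then $I^{k+1}$ consists of $J_*$ and some of the $B_j$. By (2.6), all later sets consist of $J_*$ and those $B_j$ with $f_*(z_j)>f_{t_j}(z_j)$.

Finally, add $R(\mathbf 1_{E_0}+T\mathbf 1_{E_0})$ to $g$. For $I\supset E_0$ this adds exactly $R\mathbf 1_{E_0}$ to $w[I]$. Then $w\ge1/2$ on $E_0$, so $E_0$ remains inactive under (2.1) itself. ∎

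### 2.3 Simulation of circuits

A *circuit of size $n\ge2$* is a map $\Phi:\{\pm1\}^d\to\{\pm1\}^d$ computed by NAND gates, with at most $n$ inputs and gates in total. Fix $s^0$ with first bit $s^0_1=-1$, and let

$$
s^{j+1}=\Phi(s^j),\qquad N=\inf\{j:s_1^j=1\}\in\mathbb N\cup\{\infty\}.\tag{2.8}
$$

In (2.5), every switch acts on all switches of the next phase. To obtain local interactions, we use signed measures whose potentials decay.

A *charge* is a finitely supported signed measure on $\mathbb R^2$ that annihilates all polynomials of degree at most two. For charges $\eta,\eta'$, we write $\eta\to\eta'$ *with margin $\vartheta>0$* if

$$
\operatorname{sign}(\eta'(\{x\}))\,(\Gamma*\eta)(x)\ge\vartheta\qquad\text{for all }x\in\operatorname{supp}\eta'.
$$

The basic charge is the hexagon $\omega=\sum_{j=0}^5(-1)^j\delta_{\exp(\mathrm i\pi j/3)}$. Its translate by $a$ is denoted by $\omega_a$. The next proposition is proved in the Appendix.

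**Proposition 2.4.** *For every circuit of size $n$ there are a multiple $P\le Cn^3$ of 6, points $a_0,\dots,a_d$ more than 2 apart, and charges $\eta_\tau(s)$ for $0\le\tau\le P$ and $s\in\{\pm1\}^d$, such that:*

*(a) $\eta_\tau(s)\to\eta_{\tau+1}(s)$ with margin $1/C$;*

*(b) the measure $|\eta_\tau|=|\eta_\tau(s)|$ is independent of $s$, has at most $Cn$ atoms and mass at most $Cn$, and is supported in $\{|x|\le Cn^2\}$;*

*(c) $\eta_\tau(s)=\sum_{i=1}^ds_i\omega_{a_i}-\omega_{a_0}$ for $\tau\le2$, and $\eta_\tau(s)=\eta_0(\Phi(s))$ for $\tau\ge P-1$.*

This program has $P$ stages, whereas a network has only three phases. We bridge the difference with a counter.

**Proposition 2.5.** *There is a run of size $n^C$ that never stops if $N=\infty$, and stops at time $PN$ or $PN+3$ otherwise.*

*Proof.* Put $\eta^{Pj+\tau}=\eta_\tau(s^j)$ and $\eta^{-1}=\eta^0$. Then $\eta^{k-1}\to\eta^k$ for all $k\ge0$. Define signs by $\varsigma_0=1$ and $\varsigma_{k+1}=\sigma_k(z)\varsigma_k$ for $k\in\mathbb Z$. They have period 6. Let

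$$
Q=P/3,\qquad q_k=\lfloor k/3\rfloor\bmod Q,\qquad \hat q=q+1-Q/2.
$$

Below, $t\in\{0,1,2\}$ is the residue of $k$. We describe three groups of switches and their intended values. The run starts from the intended values at time $-1$.

*Counter switches.* Each phase has switches $j=0,\dots,Q-1$, with intended values $\varsigma_t\operatorname{sign}(q_k-j+\frac12)$. For $t=0,1$, place them at $z$ with weight $1/(2G_{t+1}(z,z))$. Their contribution to $F_{k+1}$ is

$$
\varsigma_{t+1}\hat q_{k+1}\,G_{t+1}(\cdot,z)/G_{t+1}(z,z).
$$

For phase 2, choose numbers $\beta_j=O(Q)$ such that

$$
\sum_j\beta_j\operatorname{sign}(q-j+\tfrac12)=((q+1)\bmod Q)+1-Q/2,\qquad q=0,\dots,Q-1.
$$

This is possible because these step functions form a basis. Omit switch $j$ if $\beta_j=0$. Otherwise choose $z_j\in\{z,z'\}$ with $\varsigma_2\sigma_2(z_j)=\operatorname{sign}\beta_j$, and use the weight $|\beta_j|/G_0(z,z_j)$.

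The counter now contributes $\varsigma_t\hat q_k$ to $F_k(z)$ for every $k$. In phase 2 it contributes the same quantity times $G_2(z',z)/G_2(z,z)>0$ to $F_k(z')$. We use the thresholds $\varsigma_t(\hat j-\frac12)$, multiplied by this factor for switches at $z'$. The counter alone then reproduces its intended values with margin $1/C$. Its total weight is $O(Q^2)$.

*Logic switches.* Let $\epsilon$ be a sufficiently high power of $1/n$. For $0\le\tau<P$ and each atom $\zeta$ of $|\eta_\tau|$, take a switch of phase $\tau\bmod3$, position $z+\epsilon\zeta$ and weight $\epsilon|\eta_\tau|(\{\zeta\})$.

This switch is *live* when $k\equiv\tau\pmod P$, with intended value $\varsigma_k\operatorname{sign}\eta^k(\{\zeta\})$. At the other times of its phase it is *idle*, with intended value $\varsigma_t\operatorname{sign}(q_k-q_\tau)$.

*Stop switch.* Let $\xi_{\rm go}$ be the sign of $\sigma_2(z)G_0$ on $E_2\times D$. We duplicate one logic switch, with $\tau\in\{2,P-1\}$ and with $\zeta$ a vertex of $\omega_{a_1}$.

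Its idle value is always $\varsigma_2$ if $\tau=2$, and always $-\varsigma_2$ if $\tau=P-1$. Choose $\tau$ so that this value is $\xi_{\rm go}$. Choose the vertex so that the live value is $\xi_{\rm go}$ exactly when the stored first bit is $-1$. Give this switch the weight $C'Q^2$, with $C'$ large. Add its contribution for the value $\xi_{\rm go}$ to the thresholds of the counter switches of phase 0.

*Remaining thresholds and verification.* Suppose that all switches have their intended values at time $k-1$, and that the stop switch has so far had the value $\xi_{\rm go}$. Write $F_k=F_k^{\rm per}+F_k^{\rm live}$, where $F_k^{\rm live}$ comes from the live logic switches. The function $F_k^{\rm per}$ depends only on $k\bmod P$. Give each logic or stop switch with index $\tau$ the threshold $\theta_i=F^{\rm per}_\tau(z_i)$.

The logic switches have total weight $O(\epsilon nP)$, so they do not change the decisions of the counter. At an idle switch, the contribution of the stop switch cancels against the threshold. Hölder continuity then gives

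$$
F_k(z_i)-\theta_i=\varsigma_t(q_k-q_\tau)+O(\epsilon^{1/2}n^C).
$$

This has the intended sign.

By (1.1) and (2.3), the function $G_k(x,y)-\Gamma(x-y)/8\pi$ has bounded third derivatives in $y$ on $D\times D$. Also, $\Gamma(\epsilon x)=\epsilon^2\Gamma(x)+\epsilon^2|x|^2\log\epsilon$. Since charges annihilate quadratic polynomials, at a live switch we obtain

$$
F_k(z_i)-\theta_i=F_k^{\rm live}(z+\epsilon\zeta)=\varsigma_k\frac{\epsilon^3}{8\pi}\big((\Gamma*\eta^{k-1})(\zeta)+O(\epsilon n^7)\big).
$$

This also has the intended sign, with margin $\epsilon^3/C$.

By induction, all values are as intended until the stop switch changes sign. This never happens if $N=\infty$, and otherwise happens at time $PN-1$ or $PN+2$. For large $C'$, the stop switch determines the sign of $F_k$ on $E_2$ in phase 0, with margin at least 1. So the run stops exactly one step after the change. At that last step, the change dominates the inputs of all switches of phase 0, which preserves their margins. ∎

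## 3 Finite element approximation

We use a shape-regular and quasi-uniform family of triangulations of $\Omega$ with mesh size $h$. Let $V_h\subset H_0^1(\Omega)$ be the space of continuous piecewise linear functions, with nodal basis $(\phi_i)$. Functions in $V_h$ are identified with their nodal vectors. Let $K_h$ and $M_h$ be the stiffness and mass matrices, let $W_h=\operatorname{diag}(\int\phi_i)$, and let $S_h$ be the Galerkin solution operator. The discrete problem is

$$
\min\Big\{\tfrac12\|S_hu-y_d\|_{L^2}^2+\tfrac\alpha2\|u\|_{L^2}^2:\ u\in V_h,\ 0\le u\le b\Big\}.\tag{P$_h$}
$$

We need two standard estimates:

$$
\|(S-S_h)v\|_{L^\infty}\le Ch\|v\|_{L^2},\qquad \tfrac14W_h\preceq M_h\preceq W_h.\tag{3.1}
$$

The first follows from the $L^2$ error estimate, interpolation and an inverse inequality [4]. For the second, see [18]. With $T_h=\alpha^{-1}S_h^2$, the first also gives $\|(T-T_h)v\|_{L^\infty}\le Ch\|v\|_{L^2}$.

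The discrete PDAS method [16, Algorithm 4] is Algorithm 1 applied at the nodes, with $S_h$ in place of $S$ and with the equation $\alpha M_hu-M_hp+\mu=0$. Put

$$
B=2W_h^{-1}M_h,\qquad g_h=\alpha^{-1}S_hy_d,\qquad \nu=2\alpha^{-1}W_h^{-1}\mu.
$$

For $b=\infty$, one step reads

$$
w=g_h-T_hu,\quad \nu=B(w-u),\quad u=0\text{ off }I,\quad \nu=0\text{ on }I,\qquad I^+=\{u+\nu\ge0\}.\tag{3.2}
$$

From now on, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to the $W_h$ inner product. This norm is equivalent to the $L^2$ norm on $V_h$. The matrix $B$ is self-adjoint with spectrum in $[\frac12,2]$. Its entries are nonnegative, and $(Bw)_i$ is twice a local average of $w$. The operator $H=B(1+T_h)$ is self-adjoint with $\frac12\le H\le C$.

We include the function space problem as the case $h=0$, with $B=1$, $\nu=\mu/\alpha$ and the $L^2$ inner product. In both cases, the *KKT residual* of an iterate is $\|\rho\|$, where $\rho=u_-+\nu_+$ and $x_\pm=\max(\pm x,0)$. The method *terminates* when $\rho=0$.

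## 4 The PDAS method for smooth data and discretized problems

### 4.1 Stability of cell orbits

The mass matrix couples neighboring nodes strongly. Nodes near the edge of a cell may therefore be misclassified, and we must prevent such errors from spreading over arbitrarily many steps. The tool is the following lemma. It is related to small-norm criteria for absolute value equations [14], and its weights are used as in stability proofs for the $L^2$ projection [5].

**Lemma 4.1.** *Suppose that $\|x'-x\|\le\frac25\|x'+x\|$. Let $(v,v')$ arise from $(x,x')$ by interchanging the values of $x$ and $x'$ on some set. Then*

$$
\|v'-\tfrac{29}{21}v\|\le\tfrac{20}{21}\|v\|,\qquad \|x\|\le4\|v\|.\tag{4.1}
$$

*The hypothesis holds in each of these cases:*

*(a) $x'=H'x$, where $H'$ is self-adjoint with spectrum in $[\frac37,\frac73]$;*

*(b) $x=\pi e$ and $x'=\pi Be$, where $\pi$ is a positive nodal weight with $|\pi_i/\pi_j-1|\le\frac1{50}$ for neighboring nodes.*

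*Proof.* Interchanging values preserves $\|x'\pm x\|$. Hence $21\|v'\|^2-58\langle v',v\rangle+21\|v\|^2\le0$, which is the first inequality in (4.1). The second follows from $\|x\|\le\|v\|+\|v'\|$.

Case (a) follows from the spectral theorem. In case (b), $x'=(B+E)x$ with $|E_{ij}|\le B_{ij}/50$, so $\|E\|\le1/25$. Therefore $\|x\|\le\|x'+x\|$, and

$$
\|x'-x\|\le\tfrac13\|(B+1)x\|+\tfrac1{25}\|x\|\le\big(\tfrac13+\tfrac4{75}\big)\|x'+x\|.\qquad∎
$$

**Lemma 4.2.** *For consecutive iterates of (3.2), put $e=u^{k+1}-u^k$. Let $(v,v')=(e,He)$ off $I^{k+1}$ and $(v,v')=(He,e)$ on $I^{k+1}$. Then*

$$
v=\rho^k,\qquad\rho^{k+1}\le(v')_-,\qquad C^{-1}\|e\|\le\|\rho^k\|\le C\|e\|.
$$

*If $u^k\le b$, then $\|u^k-u^*\|\le C\|\rho^k\|$, where $u^*$ is the optimal control for the bounds $0$ and $b$.*

*Proof.* We have $He=\nu^k-\nu^{k+1}$. Off $I^{k+1}$, we have $u^k,\nu^k\le0$ and $u^{k+1}=0$. On $I^{k+1}$, we have $u^k,\nu^k\ge0$ and $\nu^{k+1}=0$. This gives the first two claims. The third follows from $\|v\|+\|v'\|\le C\|e\|$ and $\frac12\|e\|^2\le\langle He,e\rangle=\langle v,v'\rangle$.

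If $u^k\le b$, then $-\nu^k_-$ is normal to the feasible set at $u_+^k$. Monotonicity of the normal cone gives

$$
\langle H(u_+^k-u^*),u^k_+-u^*\rangle\le\langle Hu^k_--\nu^k_+,u^k_+-u^*\rangle,
$$

and the last claim follows. ∎

**Proposition 4.3.** *Let $(I^k)$ be a cell orbit of size $L$ with data $g$ and controls $u^k$. Let $Z$ be the union of the boundaries of its cells. There is $\hat g\in C_c^\infty(\Omega)$, with $\|\hat g\|_{C^2}\le CL^{12}$, such that the following holds.*

*Let $0\le h\le L^{-14}$ and $\|g_h-\hat g\|_{L^\infty}\le h^{1/2}$. Start (3.2) from the nodes (for $h=0$, the points) in $I^0$. Denote its iterates by $I_h^k,u_h^k,\nu_h^k$. Then, for all $k$:*

*(a) $I_h^k$ agrees with $I^k$ at distance greater than $1/L$ from $Z$;*

*(b) $\|u_h^k-u^k\|_{L^2}\le1/L$ and $\|u_h^k\|_{L^\infty}+\|\nu_h^k\|_{L^\infty}\le C$.*

*If $(I^k)$ is eventually constant, the residuals tend to zero, and for $h>0$ the method terminates.*

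*Proof.* Let $r=L^{-6}$, and let $Z_r$ be the closed $r$-neighborhood of $Z$. Then $|Z_{3r}|\le CL^{-5}$. Set $g$ to zero within distance $r/2$ of $\partial\Omega$ and mollify with radius $r/3$. The result $\hat g$ satisfies $\|\hat g\|_{C^j}\le Cr^{-j}$ for $j\le2$, and $|\hat g-g|\le CL^{-3}$ outside $Z_r$.

Assume first that $h>0$. Call a node outside $Z_r$ a *bulk node*. A bulk node is *wrong* at step $k$ if it belongs to exactly one of $I_h^k$ and $I^k$. Put

$$
\chi(x)=\exp\Big(\frac{(\operatorname{dist}(x,Z)-r)_+}{100h}\Big),\qquad \mathcal E_k=\|\chi\,\mathbf 1_{\{\text{wrong at step }k\}}\|.
$$

We prove by induction that $\mathcal E_k\le25C_1L$, with $C_1$ fixed below. Initially $\mathcal E_0=0$. A wrong node outside $Z_{2r}$ would give

$$
\mathcal E_k\ge C^{-1}h\exp\big(r/(100h)\big)\ge C^{-1}r^2/h\ge C^{-1}L^2.
$$

The induction hypothesis therefore confines wrong nodes to $Z_{2r}$, and in particular implies (a).

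*Step 1: accuracy of $w$.* Write $I,u,\nu,w$ for the discrete quantities at step $k$. Since $(u-w,u)_{L^2}=0$, we have $\|u\|_{L^2}\le\|g_h\|_{L^2}\le C$. Thus

$$
w=\hat g-Tu+O(h^{1/2})\tag{4.2}
$$

uniformly in $\Omega$. In particular, $w$ is bounded and oscillates by $O(h^{1/2})$ on each element.

Let $\bar u$ equal $w$ at the nodes in $I^k$ and zero at the other nodes. Put $\bar\nu=B(w-\bar u)$ and $e=u-\bar u$, so that $Be=\bar\nu-\nu$. Interchanging $e$ and $Be$ on $I$ gives

$$
(v,v')=(-\bar u,\ \bar\nu-\nu)\ \text{ off }I,\qquad (v,v')=(\bar\nu,\ u-\bar u)\ \text{ on }I.\tag{4.3}
$$

The vector $v$ is bounded and vanishes at bulk nodes that are not wrong. Lemma 4.1 gives $\|e\|\le4\|v\|\le CL^{-5/2}$. Hence $\|u-\mathbf 1_{I^k}w\|_{L^2}\le CL^{-5/2}$. By (4.2),

$$
(1+T\mathbf 1_{I^k})(w-w[I^k])=\hat g-g+O(L^{-5/2})
$$

uniformly. Formula (2.2) shows that $|(1+T\mathbf 1_{I^k})^{-1}f|\le|f|+C\|f\|_{L^1}$ for bounded $f$. Therefore

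$$
|w-w[I^k]|\le CL^{-5/2}\quad\text{outside }Z_r.\tag{4.4}
$$

This yields the $L^2$ estimate in (b).

For the uniform bound, apply Lemma 4.1(b) with $\pi=\exp(-|\cdot-x_i|/(100h))$, where $x_i$ is any node. It gives $h|e_i|\le C\|\pi v\|\le Ch$. Thus $u$ and $\nu$ are bounded.

*Step 2: wrong nodes do not spread.* Put $\ell=u+\nu$, $\bar\ell=\bar u+\bar\nu$ and $\varkappa=1+\min(1,\operatorname{dist}(\cdot,I^k)/r)$. At bulk nodes, $\bar\ell=\varkappa w+O(h^{1/2})$. By (4.4), $|w|\ge1/(2L)$ there, and $\bar\ell$ has the sign of $w[I^k]$. So a bulk node can be wrong at step $k+1$ only if $\ell\bar\ell\le0$.

By (4.3), a bulk node that is not wrong at step $k$ has $v=0$ and $|v'|=|\ell-\bar\ell|$. A wrong one has $(v,v')=\pm(\bar\ell,\ell)$. In both cases,

$$
\ell\bar\ell\le0\quad\Longrightarrow\quad|v'-\tfrac{29}{21}v|\ge|\bar\ell|.
$$

Take the weight

$$
\pi=\frac{\chi}{\varkappa\max(|w|,1/(2L))}.
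$$

For large $L$ it satisfies the condition in Lemma 4.1(b). At bulk nodes, $\pi|\bar\ell|=\chi\,(1+O(Lh^{1/2}))$. At all other nodes, $\pi\le2L$. Thus (4.1) gives

$$
\mathcal E_{k+1}\le0.96\,\mathcal E_k+C_1L.
$$

The constant $C_1$ comes only from the uniform bound on $v$, which did not use the induction hypothesis. This completes the induction.

For $h=0$, the argument is shorter. If the inactive sets agree outside $Z_r$, then $\|u-\mathbf 1_{I^k}w\|_{L^2}\le CL^{-5/2}$ directly. Estimate (4.4) follows and shows that the next sets also agree outside $Z_r$.

*Step 3: convergence.* Suppose that $(I^k)$ is eventually constant. For large $k$, the sets $I_h^k$ change only in the set $U$ of nodes (or points) in $Z_{2r}$. In particular, $\rho^k$ is supported in $U$.

Let $e=u_h^{k+1}-u_h^k$. Outside $U$, we have $e=0$ on the active set and $He=0$ on the inactive set. Hence $(He)|_U=H'(e|_U)$, where $H'$ is a Schur complement of a principal part of $H$. For $x$ supported in $U$,

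$$
\tfrac12\|x\|^2\le\langle H'x,x\rangle\le\langle Hx,x\rangle\le2\|x\|^2+C\|x\|_{L^1}^2\le(2+CL^{-5})\|x\|^2.
$$

Here we used $\|S_hx\|_{L^2}\le C\|x\|_{L^1}$, which follows from (3.1) by duality. Lemmas 4.1(a) and 4.2, applied on $U$, give $\|\rho^{k+1}\|\le\frac{20}{21}\|\rho^k\|$. For $h>0$ there are finitely many inactive sets, so the residual eventually vanishes. ∎

### 4.2 Nonconvergence and iteration complexity

**Theorem 4.4.** *Let $0<\alpha<\alpha_0(\Omega)$, $0<b\le\infty$ and $c>0$. There are $\kappa>0$ and $y_d^0\in C^\infty(\Omega)\cap C(\overline\Omega)$, with nonzero optimal control, for which the following holds.*

*Let $\Phi$ be a circuit of size $n$, with $s^0$ and $N$ as in (2.8). Then there is $y_d^1\in C_c^\infty(\Omega)$ with $\|y_d^1\|_{L^\infty}\le1$ such that, whenever*

$$
0<\delta\le1,\qquad 0\le h\le\delta^2n^{-\kappa},\qquad y_d=y_d^0+\delta y_d^1,
$$

*the PDAS method has a starting point with these properties:*

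*(i) $\|\rho^0\|+\|u^0-u^*\|\le\delta$, and the upper bound never becomes active;*

*(ii) $\|\rho^k\|\ge\delta n^{-\kappa}$ for all $k<N$;*

*(iii) the iterates converge if and only if $N<\infty$. In that case their limit is $u^*$, and for $h>0$ the method terminates.*

*Proof.* Fix a nonzero $v\in C_c^\infty(E_0)$ with $0\le v\le\min(1,b/2)$, and put $y_d^0=-\alpha\Delta v+Sv$. Then $\alpha^{-1}Sy_d^0=v+Tv$, so the optimal control for $y_d^0$ is $v$.

Propositions 2.5 and 2.3 give a cell orbit of size $L=n^{\kappa_0}$, where $\kappa_0$ is a sufficiently large constant. Take $\hat g$ from Proposition 4.3, and put

$$
\epsilon=L^{-13},\qquad y_d^1=-\epsilon\alpha\Delta\hat g,\qquad\kappa=27\kappa_0.
$$

Then $\|y_d^1\|_{L^\infty}\le1$. Let $v_h$ be the nodal interpolant of $v$, with $v_0=v$. Define $g_h$ by

$$
\alpha^{-1}S_hy_d=v_h+T_hv_h+\delta\epsilon\,g_h.
$$

By (3.1), $\|g_h-\hat g\|_{L^\infty}\le Ch/(\delta\epsilon)\le h^{1/2}$. So Proposition 4.3 applies to $g_h$ and gives iterates $(u_h^k,\nu_h^k)$.

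The support of $v$ is inactive at every step, and consequently $u_h^k\ge0$ at its nodes. By linearity of (3.2) for a fixed inactive set,

$$
(v_h+\delta\epsilon\,u_h^k,\ \delta\epsilon\,\nu_h^k)\tag{4.5}
$$

is a PDAS sequence for $y_d$ with the same inactive sets. Its residuals are $\delta\epsilon$ times those of $(u_h^k,\nu_h^k)$.

By Proposition 4.3(b), the controls in (4.5) are at most $b/2+C\epsilon$, and the multipliers are $O(\epsilon)$. Hence $\mathcal A_b$ stays empty for large $L$. The residuals are $O(\delta\epsilon)$, and Lemma 4.2 gives (i).

For $k<N$, the cell orbit passes from $J_k$ to $J_{k+1}$ on $\bigcup E_i$. By Proposition 2.2(a) and (2.6), its consecutive controls differ by at least $1/C$ in $L^2$. Proposition 4.3(b) transfers this bound to $u_h^k$. Thus the steps of (4.5) have length at least $\delta\epsilon/C$, and Lemma 4.2 gives (ii). If $N=\infty$, this also rules out convergence.

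If $N<\infty$, the cell orbit is eventually constant. Proposition 4.3 and Lemma 4.2 then give the rest of (iii). ∎

**Corollary 4.5.** *Fix $\alpha$, $b$ and $c$ as in Theorem 4.4.*

*(a) For every $\delta\in(0,1]$ there is a smooth $y_d$ with $\|y_d-y_d^0\|_{L^\infty}\le\delta$ for which the PDAS method fails to converge from a point with residual and error at most $\delta$. This holds in function space and on every sufficiently fine mesh.*

*(b) There is $\gamma>0$ such that, on every sufficiently fine mesh, there are a smooth $y_d$ with $\|y_d-y_d^0\|_{L^\infty}\le h^{1/4}$ and a starting point with residual and error at most $h^{1/4}$ from which the method terminates, but needs at least $\exp(h^{-\gamma})$ iterations.*

*Proof.* For (a), take the identity circuit. For (b), take a binary counter with $d$ bits that starts at zero and whose first bit is the most significant. It has size $O(d)$, and $N=2^{d-1}$. With $\delta=h^{1/4}$, Theorem 4.4 allows $d\ge C^{-1}h^{-1/(2\kappa)}$. ∎

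**Corollary 4.6.** *Let $\Omega=(0,1)^2$ and $b=\infty$, and fix a rational $\alpha\in(0,\alpha_0)$. The following problem is PSPACE-complete: given a uniform triangulation, a rational nodal vector $y_d$ and an initial inactive set, decide whether the PDAS method terminates.*

*Proof.* Each step solves a rational linear system determined by the input and the current inactive set. With $N_h$ nodes, it suffices to simulate $2^{N_h}$ steps. This takes polynomial space.

Deciding whether $N<\infty$ in (2.8) is PSPACE-hard. Indeed, a circuit can compute the next configuration of a polynomially space-bounded Turing machine, with the first bit recording acceptance; see [1].

Given a circuit, take the cell orbit of size $L=n^{\kappa_0}$ used above and a mesh with $L^{-15}\le h\le L^{-14}$. Choose a rational $g_h\in V_h$ within $h^{1/2}$ of $\hat g$, and put $y_d=\alpha M_h^{-1}K_hg_h$. By Proposition 4.3, the method terminates if and only if $N<\infty$.

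It remains to check that this instance is computable in polynomial time. The points, masses and data in Proposition 2.2 are subject to strict inequalities and can be fixed as rational numbers. The charges in the Appendix can be fixed with algebraic data. All later steps are explicit and involve polynomially many objects.

Only inverse polynomial accuracy is needed for $\hat g$. The kernels $G_t$, the functions $f_t$ and the integrals involving them can be computed to that accuracy in polynomial time, using (3.1) and quadrature for Hölder functions. The initial inactive set is needed only at bulk nodes, since the proof of Proposition 4.3 uses only $\mathcal E_0=0$. ∎

## 5 Concluding remarks

For the Poisson control problem with one bound and a fixed small regularization parameter, the undamped PDAS method can fail to converge or take exponentially many steps. A switching rule that only certifies a fixed tolerance for the residual or the error cannot exclude either behavior. To obtain a guarantee for all data, a two-phase strategy with such a rule needs a safeguard in its second phase, for example the line searches of [12, 17].

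These results are consistent with the local theory. The desired state in Corollary 4.5 depends on $\delta$ or on $h$, and the limiting problem with data $y_d^0$ violates strict complementarity. What fails is any radius of convergence that is uniform near $y_d^0$.

The results concern the worst case. Some restriction on $\alpha$ is necessary [3, 13], but we have not estimated $\alpha_0$ or $\gamma$, and the values given by the proof are very small. The starting points are part of the construction. We do not claim that a particular ADMM run produces them.

## Appendix. Proof of Proposition 2.4

The third derivatives of $\Gamma$ are $O(|x|^{-1})$. Hence the potential $\Gamma*\eta$ of any fixed charge is $O(|x|^{-1})$ at infinity. If $\eta^R$ is obtained by dilating the support of $\eta$ by the factor $R$, then $(\Gamma*\eta^R)(x)=R^2(\Gamma*\eta)(x/R)$. For the hexagon,

$$
(\Gamma*\omega)(e^{\mathrm i\pi j/3})=(-1)^j\log\frac{27}{16},\qquad
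(\Gamma*\omega)(re^{\mathrm i\theta})=\frac{\cos3\theta}{r}+O(r^{-3}).\tag{A.1}
$$

The first formula follows from the distances $1,\sqrt3,2$ between vertices. For the second, let $r>1$ and $l\ge2$. The coefficient of $\cos l\theta$ in $\Gamma(re^{\mathrm i\theta}-1)$ is

$$
\frac{r^{2-l}}{l(l-1)}-\frac{r^{-l}}{l(l+1)}.
$$

The alternating sum keeps only the terms with $l\equiv3\pmod6$ and multiplies them by 6.

A bit $s=\pm1$ is stored as $s$ times a translated, and possibly dilated, hexagon.

*Step 1: transport.* Since $\log(27/16)>1/2$, continuity and decay give constants $d_0\in(0,\frac14)$ and $d_1\ge4$ with the following property. Consider at most three signed hexagons of common radius $R\ge1$, with centers at least $d_1R$ apart. Change their centers and their common radius by at most $d_0R$. Then the old sum $\eta$ and the new sum $\eta'$ satisfy $\eta\to\eta'$ with margin $1/4$.

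Thus bits can be held, moved and shrunk in small steps. A bit is erased by omitting its hexagon from $\eta'$.

*Step 2: writing two copies.* Let $\tilde\omega=\omega_{(d_1,0)}+\omega_{(2d_1,0)}$. We claim that there are charges $\eta_\pm$ with $\eta_\pm\to\pm\tilde\omega$, such that each atom $y$ of $\eta_\pm$ carries the sign of $\operatorname{Re}y^3\ne0$. Here $\mathbb R^2$ is identified with $\mathbb C$.

Let $X=\operatorname{supp}\tilde\omega$, which lies in $\{x_1>0\}$. It suffices to show that the vectors

$$
\operatorname{sign}(\operatorname{Re}y^3)\Big((\Gamma(x-y))_{x\in X},\ (y_1^iy_2^j)_{i+j\le2}\Big),\qquad\operatorname{Re}y^3\neq0,
$$

generate all of $\mathbb R^{18}$ as a convex cone. We can then prescribe the potential on $X$ and set the six moments to zero.

If the cone is not the whole space, it lies in a closed half-space. There are then numbers $\beta_x$ and a polynomial $q$ of degree at most two, not all zero, such that

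$$
F(y)=\sum_{x\in X}\beta_x\Gamma(x-y)+q(y)\qquad\text{satisfies}\qquad F(y)\operatorname{Re}y^3\ge0.
$$

By continuity, $F$ vanishes on the three lines where $\operatorname{Re}y^3=0$. One of them is $y=(0,t)$. On this line,

$$
\Gamma(x-y)=\tfrac12Q_x(t)\log Q_x(t),\qquad Q_x(t)=x_1^2+(t-x_2)^2.
$$

The third derivative of this function is rational, with double poles exactly at $x_2\pm\mathrm ix_1$. Since $x_1>0$, different points of $X$ give different poles. Hence all $\beta_x$ vanish. Then $q$ vanishes on three distinct lines, so $q=0$. This contradiction proves the claim.

The argument also works when $y$ is restricted to rational points. The moment conditions are then rational and the sign conditions are open, so the weights can be taken rational as well.

*Step 3: a gate.* Place bits $s_1,s_2,s_3$ in unit hexagons at $(d_1,0)$, $(2d_1,0)$ and $(3d_1,0)$. By (A.1), their potential is

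$$
(s_1+s_2+s_3)\frac{\cos3\theta}r+O(r^{-2}).
$$

Let $\bar s$ be their majority. For a sufficiently large fixed integer $R$, Step 2 gives

$$
\sum_{i=1}^3s_i\omega_{(id_1,0)}\ \to\ \bar s\,\eta_\pm^R\ \to\ \pm\bar s\,\tilde\omega^R.
$$

The same holds for a single input hexagon, with $\bar s=s_1$. By Step 1, the two output hexagons can be shrunk to radius 1.

We can therefore duplicate a bit, and compute $\operatorname{NAND}(s,s')=-\operatorname{maj}(s,s',-1)$. Each operation takes a fixed number of steps inside a fixed disk about the origin, with a fixed positive margin. The absolute values of all charges involved are independent of the bits.

*Step 4: layout.* Let $A=d_2n$, with $d_2$ a large constant. Use $O(n)$ storage sites $a_i=((i+1)A,-A)$. The site $a_0$ holds the constant $-1$, and $a_1,\dots,a_d$ hold the input.

Evaluate the gates of $\Phi$ one at a time. First duplicate each operand, including the constant, and store the copy at a free site. Then bring the three copies to the origin, apply Step 3, and store one output.

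A hexagon travels vertically between its site and the horizontal axis, and then along that axis. Operands arrive from the right, one after another, and outputs leave starting with the rightmost. So at most three hexagons are out of storage, and they keep the separation required in Step 1. All other bits are held.

At every step, each stored hexagon is at distance at least $A/2$ from the other stored hexagons and from the current operation. The total interference is therefore $O(n/A)=O(1/d_2)$. For large $d_2$, it is less than half of the margins in Steps 1 and 3.

After the last gate, copy the outputs to free sites and erase all other bits except the constant. Then move the copies to $a_1,\dots,a_d$. There are $O(n)$ operations, each with $O(n^2)$ steps. Adding holding steps at both ends gives (c) and makes $P$ divisible by 6. Properties (a) and (b) hold by construction. ∎

## References

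[1] S. Arora and B. Barak, *Computational Complexity: A Modern Approach*, Cambridge University Press, 2009.

[2] I. Ben Gharbia and J. Ch. Gilbert, Nonconvergence of the plain Newton-min algorithm for linear complementarity problems with a P-matrix, *Math. Program.* 134 (2012), 349–364.

[3] M. Bergounioux, K. Ito and K. Kunisch, Primal-dual strategy for constrained optimal control problems, *SIAM J. Control Optim.* 37 (1999), 1176–1194.

[4] P. G. Ciarlet, *The Finite Element Method for Elliptic Problems*, North-Holland, 1978.

[5] M. Crouzeix and V. Thomée, The stability in $L_p$ and $W_p^1$ of the $L_2$-projection onto finite element function spaces, *Math. Comp.* 48 (1987), 521–532.

[6] F. E. Curtis, Z. Han and D. P. Robinson, A globally convergent primal-dual active-set framework for large-scale convex quadratic optimization, *Comput. Optim. Appl.* 60 (2015), 311–341.

[7] Y. Disser and N. Mosis, An unconditional lower bound for the active-set method on the hypercube, arXiv:2502.18019, 2025.

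[8] J. Fearnley and R. Savani, The complexity of the simplex method, *Proc. 47th ACM STOC* (2015), 201–208.

[9] E. Goto, The parametron, a digital computing element which utilizes parametric oscillation, *Proc. IRE* 47 (1959), 1304–1316.

[10] M. Hintermüller, K. Ito and K. Kunisch, The primal-dual active set strategy as a semismooth Newton method, *SIAM J. Optim.* 13 (2003), 865–888.

[11] M. Hintermüller and M. Ulbrich, A mesh-independence result for semismooth Newton methods, *Math. Program.* 101 (2004), 151–184.

[12] M. Hinze and M. Vierling, The semi-smooth Newton method for variationally discretized control constrained elliptic optimal control problems; implementation, convergence and globalization, *Optim. Methods Softw.* 27 (2012), 933–950.

[13] K. Kunisch and A. Rösch, Primal-dual active set strategy for a general class of constrained optimal control problems, *SIAM J. Optim.* 13 (2002), 321–334.

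[14] O. L. Mangasarian, A generalized Newton method for absolute value equations, *Optim. Lett.* 3 (2009), 101–108.

[15] I. P. A. Papadopoulos and M. Hintermüller, Mesh-dependent iteration count growth in primal-dual active set strategies, arXiv:2607.26622, 2026.

[16] X. Song and B. Yu, A two-phase strategy for control constrained elliptic optimal control problems, arXiv:1610.00306, 2016.

[17] D. Wachsmuth, A globalized inexact semismooth Newton method for strongly convex optimal control problems, arXiv:2503.21612, 2025.

[18] A. J. Wathen, Realistic eigenvalue bounds for the Galerkin mass matrix, *IMA J. Numer. Anal.* 7 (1987), 449–457.
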